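# A LINEARIZATION PRINCIPLE FOR ITERATIVE METHODS AT DEGENERATE AND NONISOLATED SOLUTIONS UNDER THE INDEX ERROR BOUND CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostrowski's theorem derives the local convergence of a smooth iteration from its derivative at a fixed point. Methods for complementarity systems are usually nonsmooth at degenerate solutions. If such a solution is also nonisolated, the directional derivative can give a wrong prediction, even when every smooth piece of the system has an error bound. We prove that the prediction is exact under the Index Error Bound Condition of Fischer and Strasdat. A method with smooth and strongly regular subproblems then converges linearly, uniformly for nearby starting points, if and only if the iteration of its directional derivative does, and the two convergence factors agree. This remains true for semidefinite complementarity if index sets are replaced by ranks. For ordinary complementarity systems, we show three further facts. Convergence and stability of the linearized iteration suffice, without any rate estimate. The Index Error Bound Condition is necessary for the principle to hold for all methods of our framework. Finally, the condition holds at every Karush–Kuhn–Tucker point of a smooth generalized Nash equilibrium problem, for almost all linear objective terms and right-hand sides.

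*2020 Mathematics Subject Classification.* 65K15, 90C33, 37C75, 90C22.

*Key words and phrases.* Complementarity system, degenerate solution, nonisolated solution, error bound, Ostrowski's theorem, semistability, convergence factor.

## 1. Introduction

Many problems from optimization and game theory take the form of an inclusion

$$c(x)\in\mathcal C \tag{1.1}$$

with a smooth mapping $c$ and a closed, usually nonconvex, set $\mathcal C$. They are treated by iterations

$$x^{k+1}:=\Phi(x^k),\quad k=0,1,2,\dots,$$

that leave the solutions fixed. We ask whether convergence near a solution $x^*$ can be decided by linearizing at this single point. If $\Phi$ is differentiable and the spectral radius of $\Phi'(x^*)$ is less than one, Ostrowski's theorem gives convergence, and the spectral radius is the convergence factor [18, Section 10.1]. Our aim is a corresponding result when $\Phi$ is nonsmooth and $x^*$ is nonisolated.

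The application we have in mind is the complementarity system

$$F(x)=0,\quad a(x)\succeq0,\quad b(x)\succeq0,\quad \langle a(x),b(x)\rangle=0. \tag{1.2}$$

Here, $F:\mathbb R^n\to\mathbb R^m$ and $a,b:\mathbb R^n\to\mathbb S$ are continuously differentiable, and $\mathbb S$ is the space of symmetric block diagonal matrices with blocks of sizes $p_1,\dots,p_r$. Ordinary complementarity systems have $p_1=\dots=p_r=1$, which we call the *scalar case*. A solution $x^*$ is *degenerate* if $a(x^*)+b(x^*)$ is singular.

Linearization is well understood if only one of the two difficulties occurs. For smooth dynamics near a manifold of equilibria, see [1, 19]. Strict complementarity permits a reduction to a smooth setting, as in [12, 14]. Isolated equilibria of nonsmooth systems are treated by directional derivatives in [5, 22]. At solutions that are both degenerate and nonisolated, linear convergence is usually proved by combining an error bound with a descent property [17] or with approximate nonexpansiveness [16]. This gives sufficient conditions and upper bounds on the rate for particular classes of methods. We are not aware of a linearization principle for such solutions.

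In fact, the principle is false under the usual assumptions. In Example 5.4, every smooth piece of the system has an error bound, which is the assumption used for Newton-type methods in [8]. The linearized method terminates after three steps, but the method itself has cycles arbitrarily close to $x^*$.

Fischer and Strasdat [9] introduced the stronger Index Error Bound Condition to prove an R-order of $4/3$ for a constrained Levenberg–Marquardt method. We show that their condition governs the validity of linearization. In the following summary, linear convergence is always uniform for starting points near $x^*$.

- Under the Index Error Bound Condition, stated with ranks for matrix blocks, a method with smooth and strongly regular subproblems has the same convergence factor as the iteration of $\Phi'(x^*;\cdot)$. No monotonicity or merit function is needed (Theorem 5.1(a)).
- In the scalar case, under the same assumptions, the method converges linearly if and only if all orbits of $\Phi'(x^*;\cdot)$ converge and all its fixed points are stable (Theorem 5.1(b)).
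- In the scalar case, the condition is necessary. For the formulation with slack variables, one explicit method of our general framework always has a linearly convergent linearization, but converges linearly only if the condition holds (Theorem 5.3).

We also treat the projection method for problems whose Jacobian is symmetric at $x^*$. Under the Index Error Bound Condition and a standard step size bound, it converges linearly exactly if the second-order *necessary* condition holds. In the scalar case, its factor is given by a cone-constrained eigenvalue (Theorem 5.5).

An idea taken from [9, Lemma 4.1] is to compare a point with a more degenerate solution, which may be much farther away than the nearest one. We apply this idea recursively. It shows that every point near $x^*$ has a counterpart in the linearized problem whose data agree with its own up to a small *relative* error.

Section 2 develops the general framework. Section 3 describes the methods for (1.2) and verifies the hypotheses of the framework. Section 4 analyzes the linearized method in the scalar case, and Section 5 contains the convergence results.

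We use Euclidean norms (the Frobenius norm on $\mathbb S$) and the induced operator norms. The closed ball is denoted by $\mathcal B(x,\delta)$, the distance to a set by $\operatorname{dist}[x,S]$, and the pseudoinverse by $U^\dagger$. By *Hoffman's bound* [10] we mean that the distance to the solution set of a solvable system of linear equations and inequalities is at most a constant times the violation, where the constant depends only on the coefficient matrix.

## 2. General linearization framework

The results of this section use complementarity only through a symmetry of the set $\mathcal C$.

Let $\mathcal P$ be a finite family of closed, not necessarily convex, cones in $\mathbb R^N$ with $\{0\}\in\mathcal P$, and let $\mathcal C$ be their union. For $P\neq\{0\}$, we write $P^-$ for the union of the members of $\mathcal P$ that are properly contained in $P$. Let $\mathcal G$ be a group of invertible linear mappings with $gP=P$ for all $g\in\mathcal G$ and $P\in\mathcal P$.

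**Assumption 1.** For every $\varepsilon>0$ there is $\eta>0$ with the following property. If $P\in\mathcal P$, $P\ne\{0\}$, and $w,w'\in P$ satisfy $\|w'-w\|<\eta\operatorname{dist}[w,P^-]$, then $w'=gw$ for some $g\in\mathcal G$ with $\|g-I\|\le\varepsilon$.

The simplest example is given by the faces of an orthant and the positive diagonal matrices.

Let $c:\mathbb R^n\to\mathbb R^N$ be continuously differentiable near $x^*$ with $c(x^*)=0$. We set

$$A:=c'(x^*),\qquad \tau(w):=\operatorname{dist}[w,\mathcal C],\qquad t(x):=\tau(c(x)).$$

The solution sets of (1.1) and of its linearization $Ay\in\mathcal C$ are denoted by $X$ and $Y$. Further, $X_P:=c^{-1}(P)$ and $Y_P:=\{y\mid Ay\in P\}$.

**Assumption 2** (Index Error Bound Condition)**.** There are $\omega>0$ and $\delta>0$ such that

$$\omega\operatorname{dist}[x,X_P]\le\operatorname{dist}[c(x),P]\quad\text{for all }P\in\mathcal P,\ x\in\mathcal B(x^*,\delta).$$

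A mapping $D:\mathbb R^N\to\mathbb R^n$ is called a *step function* if it is positively homogeneous, vanishes on $\mathcal C$, and satisfies, for some $L>0$,

$$\|D(gw+e)-D(w)\|\le L\big(\|g-I\|\,\tau(w)+\|e\|\big) \tag{2.1}$$

for all $w,e\in\mathbb R^N$ and all $g\in\mathcal G$ with $\|g-I\|\le1/2$. In particular, $D$ is Lipschitz continuous and $\|D(w)\|\le L\tau(w)$. We consider methods of the form

$$\Phi(x)=x+D(c(x))+o(t(x))\quad\text{as }x\to x^*. \tag{2.2}$$

The *linearized method* is $\Lambda(y):=y+D(Ay)$. We have

$$\Phi(x^*+y)=x^*+\Lambda(y)+o(\|y\|),\qquad t(x^*+y)=\tau(Ay)+o(\|y\|), \tag{2.3}$$

so $\Lambda$ is the directional derivative $\Phi'(x^*;\cdot)$.

We say that $\Phi$ *converges with factor* $q\in(0,1)$ if there are $C,\varepsilon>0$ such that, for every $x^0\in\mathcal B(x^*,\varepsilon)$, the iterates are defined and

$$t(x^k)+\|x^{k+1}-x^k\|\le Cq^k\,t(x^0)\quad\text{for all }k. \tag{2.4}$$

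They then converge to some $\hat x\in X$, and $\|x^k-\hat x\|\le Cq^kt(x^0)/(1-q)$. Let $\varrho(\Phi)$ be the infimum of these $q$, with $\varrho(\Phi):=1$ if there is none. *Linear convergence* means $\varrho(\Phi)<1$. The number $\varrho(\Lambda)$ is defined in the same way with the residual $\tau(Ay)$. By homogeneity, the estimate for $\Lambda$ then holds for all starting points.

**Lemma 2.1.** *Let Assumption 2 be satisfied. Then $\omega\operatorname{dist}[y,Y_P]\le\operatorname{dist}[Ay,P]$ for all $y\in\mathbb R^n$ and $P\in\mathcal P$.*

*Proof.* For small $s>0$, there is $x_s\in X_P$ with

$$\omega\|x^*+sy-x_s\|\le s\operatorname{dist}[Ay,P]+o(s).$$

Hence, $(x_s-x^*)/s$ has an accumulation point $\bar y$ as $s\downarrow0$. Since $c(x_s)/s\in P$, we obtain $A\bar y\in P$. Moreover, $\omega\|y-\bar y\|\le\operatorname{dist}[Ay,P]$. □

Taylor's formula compares $c(x)$ with $A(x-x^*)$ up to an error $o(\|x-x^*\|)$. Near a nonisolated solution, this error can be much larger than $t(x)$. The next lemma provides a comparison on the scale of $t(x)$.

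**Lemma 2.2.** *Let Assumptions 1 and 2 be satisfied, and let $x^j\to x^*$. Then there are $g_j\in\mathcal G$ and $y^j\in\mathbb R^n$ with*

$$g_j\to I\qquad\text{and}\qquad Ay^j=g_jc(x^j)+o(t(x^j)).$$

*Proof.* We first consider sequences in $X_P$, for which the assertion is that $Ay^j=g_jc(x^j)$ for all large $j$. We use induction on $P$ with respect to inclusion. For $P=\{0\}$, take $g_j=I$ and $y^j=0$.

Let $P\neq\{0\}$ and $s_j:=\operatorname{dist}[c(x^j),P^-]$, so that $s_j\to0$. After splitting the sequence into finitely many subsequences, we may assume that this distance is attained on one member $P'\subsetneq P$. Terms with $s_j=0$ are covered by the induction hypothesis, so let $s_j>0$.

Assumption 2 gives $\tilde x^j\in X_{P'}$ with $\|x^j-\tilde x^j\|\le s_j/\omega$. By the induction hypothesis, $\tilde g_jc(\tilde x^j)=A\tilde y^j$ for some $\tilde y^j$ and $\tilde g_j\to I$. Since $c$ is continuously differentiable,

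$$w^j:=\tilde g_jc(x^j)=A\tilde y^j+\tilde g_j\big(c(x^j)-c(\tilde x^j)\big)=A(\tilde y^j+x^j-\tilde x^j)+o(s_j). \tag{2.5}$$

As $w^j\in P$, Lemma 2.1 provides $y^j\in Y_P$ with $\|Ay^j-w^j\|=o(s_j)$. On the other hand, $\tilde g_j$ preserves $P^-$, so

$$\operatorname{dist}[w^j,P^-]\ge s_j/\|\tilde g_j^{-1}\|.$$

By Assumption 1, $Ay^j=\hat g_jw^j$ for large $j$, where $\hat g_j\in\mathcal G$ and $\hat g_j\to I$. The choice $g_j:=\hat g_j\tilde g_j$ completes the induction.

For an arbitrary sequence, apply Assumption 2 to a member of $\mathcal P$ that is closest to $c(x^j)$. This gives $\tilde x^j\in X$ with $\|x^j-\tilde x^j\|\le t(x^j)/\omega$. By the first part, $\tilde g_jc(\tilde x^j)=A\tilde y^j$ with $\tilde g_j\to I$. The calculation (2.5), with $t(x^j)$ in place of $s_j$, proves the assertion. □

**Theorem 2.3.** *Let Assumptions 1 and 2 be satisfied, and let $\Phi$ be of the form (2.2) with a step function $D$.*

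(a) *For all $\nu\in\mathbb N$ and $\varepsilon>0$, there is $\delta_\nu>0$ with the following property. For every $x^0\in\mathcal B(x^*,\delta_\nu)$, there is $y^0$ such that $x^k:=\Phi^k(x^0)$ and $y^k:=\Lambda^k(y^0)$ satisfy*

$$\|(x^k-x^0)-(y^k-y^0)\|+|t(x^k)-\tau(Ay^k)|\le\varepsilon\,t(x^0),\quad k=0,\dots,\nu.$$

(b) $\varrho(\Phi)=\varrho(\Lambda)$.

*Proof.* Near $x^*$, we have $\|\Phi(x)-x\|\le(L+1)t(x)$, and $t$ is Lipschitz continuous. Thus, for fixed $\nu$, there is $C_1$ with

$$t(x^k)+\|x^{k+1}-x^k\|\le C_1t(x^0),\quad k=0,\dots,\nu, \tag{2.6}$$

whenever $x^0$ is close enough to $x^*$.

To prove (a), it suffices to consider a sequence of starting points tending to $x^*$. We suppress its index and write $t_0:=t(x^0)$. Take $g\to I$ and $y^0$ from Lemma 2.2, and set

$$e^k:=Ay^k-gc(x^k).$$

Then $e^0=o(t_0)$. Suppose that $e^k=o(t_0)$ for some $k<\nu$. By (2.1), (2.2), and (2.6),

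$$y^{k+1}-y^k=D(gc(x^k)+e^k)=D(c(x^k))+o(t_0)=x^{k+1}-x^k+o(t_0).$$

Consequently,

$$e^{k+1}=e^k+A(y^{k+1}-y^k)-g\big(c(x^{k+1})-c(x^k)\big)=o(t_0).$$

Since $g\mathcal C=\mathcal C$ and $g\to I$, we also have $\tau(gc(x^k))=(1+o(1))t(x^k)$. Therefore, $\tau(Ay^k)=t(x^k)+o(t_0)$ for $k\le\nu$, and (a) follows.

For (b), first suppose that (2.4) holds. Insert $x^0=x^*+sy^0$, divide by $s$, and let $s\downarrow0$. By (2.3), the same estimate holds for $\Lambda$. Hence, $\varrho(\Lambda)\le\varrho(\Phi)$.

Conversely, let $\Lambda$ converge with factor $q_0$ and constant $C$, and let $q\in(q_0,1)$. Choose $\nu$ and then $\varepsilon$ such that $Cq_0^\nu(1+\varepsilon)+\varepsilon\le q^\nu$. By (a), there is $\delta'>0$ such that (2.6) and

$$t(\Phi^\nu(x^0))\le q^\nu t(x^0)$$

hold for all $x^0\in\mathcal B(x^*,\delta')$. Now let $x^0$ be so close to $x^*$ that

$$\|x^0-x^*\|+\frac{\nu C_1t(x^0)}{1-q^\nu}\le\delta'.$$

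By induction on $i$, we obtain $t(x^{i\nu})\le q^{i\nu}t(x^0)$ and

$$\|x^{i\nu}-x^0\|\le\nu C_1t(x^0)\sum_{l<i}q^{l\nu},$$

so that $x^{i\nu}$ stays in $\mathcal B(x^*,\delta')$. Applying (2.6) at these points gives (2.4) with the constant $C_1q^{-\nu}$. Thus, $\varrho(\Phi)\le\varrho(\Lambda)$. □

In general, the point $y^0$ in (a) differs from $x^0-x^*$, and it is chosen anew after every $\nu$ steps. This is the main difference from the argument for isolated fixed points.

## 3. Iterative methods for complementarity systems

Subsection 3.1 describes a class of methods for (1.2), and Subsection 3.2 specializes the error bound. Subsection 3.3 connects both with Section 2. With $h:=(F,a,b)$ and

$$\mathcal M:=\{(0,U,V)\in\mathbb R^m\times\mathbb S\times\mathbb S\mid U\succeq0,\ V\succeq0,\ UV=0\},$$

system (1.2) reads $h(x)\in\mathcal M$. We fix a solution $x^*$ and denote the Bouligand tangent cone to $\mathcal M$ at $w^*:=h(x^*)$ by $\mathcal T$.

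### 3.1. Subproblems

Let $\tilde h$ be a continuously differentiable mapping with $\tilde h(x,x)=h(x)$. Given $x$, the new iterate $\Phi(x)$ is the solution $x^+$ near $x^*$ of

$$\tilde h(x^+,x)\in\mathcal M. \tag{3.1}$$

Let $B$ be the derivative of $\tilde h$ with respect to $x^+$ at $(x^*,x^*)$. We impose strong regularity, in the spirit of Robinson [20], on the linearized subproblem. It is not imposed on (1.2).

**Assumption 3.** For every $w$, the inclusion $w+Bd\in\mathcal T$ has exactly one solution $d$, and this solution is Lipschitz continuous in $w$.

Let $\Pi$ denote the projection onto the positive semidefinite cone in $\mathbb S$. It is Lipschitz continuous and directionally differentiable [23]. For any $\gamma>0$, a pair $(U,V)$ is complementary if and only if $U=\Pi(U-\gamma V)$. Therefore,

$$\mathcal T=\{(0,U,V)\mid U=\Pi'(a(x^*)-\gamma b(x^*);\,U-\gamma V)\}. \tag{3.2}$$

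The following methods are of the form (3.1).

1) For $m=0$, $a(x)=x$, and $b=f$, the *projection method* $\Phi(x)=\Pi(x-\gamma f(x))$ corresponds to
$$\tilde h(x^+,x)=\big(x^+,\ f(x)+(x^+-x)/\gamma\big).$$

2) Any iteration $\xi^+=\Psi_1(\xi,\Pi(\Psi_2(\xi)))$ with continuously differentiable $\Psi_1,\Psi_2$ is obtained from $x=(\xi,U,V)$ and
$$\tilde h(x^+,x)=\big(\xi^+-\Psi_1(\xi,U^+),\ U^+-V^+-\Psi_2(\xi),\ U^+,\ V^+\big).$$

3) Consider a Karush–Kuhn–Tucker (KKT) system with $x=(\xi,\lambda)$, $a(x)=\lambda$, and $b(x)=-\psi(\xi)$. The *augmented Lagrangian method* with fixed penalty $\gamma$ corresponds to
$$\tilde h(x^+,x)=\big(F(\xi^+,\lambda^+),\ \lambda^+,\ (\lambda^+-\lambda)/\gamma-\psi(\xi^+)\big).$$
This includes games in which each player has separate multipliers, cf. [13]. Jacobi, Gauss–Seidel, and alternating direction methods arise by using old values in some of the arguments.

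By (3.2), Assumption 3 always holds in the first two cases. In the third case, it is a condition on the subproblems.

### 3.2. Index Error Bound Condition

For nonnegative integer vectors $\alpha,\beta$ with $\alpha_i+\beta_i\le p_i$, let

$$\mathcal M_{\alpha\beta}:=\{(0,U,V)\in\mathcal M\mid \operatorname{rank}U_i\le\alpha_i,\ \operatorname{rank}V_i\le\beta_i,\ i=1,\dots,r\}.$$

We say that (1.2) satisfies the Index Error Bound Condition at $x^*$ if there is $\omega>0$ with

$$\omega\operatorname{dist}[x,h^{-1}(\mathcal M_{\alpha\beta})]\le\operatorname{dist}[h(x),\mathcal M_{\alpha\beta}] \tag{3.3}$$

for all $x$ near $x^*$ and all $\alpha,\beta$ with $w^*\in\mathcal M_{\alpha\beta}$.

In the scalar case, (3.3) is equivalent to [9, Assumption 1]. That assumption concerns the system with slack variables $z=(x,u,v)$,

$$H(z):=\big(F(x),\,a(x)-u,\,b(x)-v\big)=0,\quad u\ge0,\quad v\ge0,\quad u^\top v=0. \tag{3.4}$$

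It is (3.3) for this system, with the index sets $\{i\mid\alpha_i=0\}$ and $\{i\mid\beta_i=0\}$, restricted to points with $u,v\ge0$. Replacing $(u,v)$ by its nonnegative part, or by $(a(x),b(x))$, moves $z$ by at most the residual. Since all functions involved are locally Lipschitz continuous, neither the restriction nor the slack variables affect the condition.

The next result shows that (3.3) is typical for generalized Nash equilibrium problems. Suppose that player $\ell$ solves

$$\underset{\xi^\ell}{\text{minimize}}\ \ \theta_\ell(\xi)+\pi_\ell^\top\xi^\ell\quad\text{subject to}\quad\psi_j(\xi)\le\zeta_j,\ \ j\in J_\ell. \tag{3.5}$$

The finite sets $J_\ell$ may overlap, so that constraints may be shared. The joint KKT system is (1.2) with $x=(\xi,\lambda)$, $a_{\ell j}=\lambda_{\ell j}$, $b_{\ell j}=\zeta_j-\psi_j(\xi)$, and

$$F_\ell(x)=\nabla_{\xi^\ell}\theta_\ell(\xi)+\pi_\ell+\sum_{j\in J_\ell}\lambda_{\ell j}\nabla_{\xi^\ell}\psi_j(\xi).$$

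**Proposition 3.1.** *Let all $\theta_\ell$ and $\psi_j$ be of class $C^\infty$. Then, for almost all $(\pi,\zeta)$, condition (3.3) holds at every solution of the KKT system of (3.5).*

*Proof.* For a set $E$ of multiplier indices and a set $J$ of constraints, consider the mapping $x\mapsto(\pi-F(x),\psi_J(\xi))$ on the subspace $\{\lambda_E=0\}$. It does not depend on $(\pi,\zeta)$. By Sard's theorem, for almost all $(\pi,\zeta)$, the point $(\pi,\zeta_J)$ is a regular value for every choice of $E$ and $J$.

At a KKT point, let $E$ consist of the vanishing multipliers and $J$ of the active constraints. Then the components of $F$, $\lambda_E$, and $\zeta_J-\psi_J$ have linearly independent gradients, so they are part of a local coordinate system. In these coordinates, every component of $h$ that vanishes at the KKT point is linear. Hoffman's bound gives (3.3). □

Transversality arguments of this kind were used for Fritz John systems of games in [6], see also [7].

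### 3.3. Basic assertions

We first reduce to the case $w^*=0$ by Schur complements, as is customary for the semidefinite cone [4].

**Lemma 3.2.** *There are a set $\mathcal C$ of the same type as $\mathcal M$, with its family $\mathcal P$ of rank-constrained subsets, and a smooth mapping $\Xi$ defined near $w^*$, such that $\Xi(w^*)=0$, the derivative $\Xi'(w^*)$ is surjective, and the sets $\mathcal M_{\alpha\beta}$ containing $w^*$ coincide near $w^*$ with the sets $\Xi^{-1}(P)$, $P\in\mathcal P$.*

*Proof.* It suffices to treat one block $(U^*,V^*)$. Choose an orthonormal basis in which $U^*=\operatorname{diag}(U^*_{11},0)$ with $U^*_{11}\succ0$. For nearby $(U,V)$, set

$$G:=\begin{pmatrix}I&0\\-U_{21}U_{11}^{-1}&I\end{pmatrix},\qquad \bar V:=G^{-\top}VG^{-1}.$$

Then $GUG^\top=\operatorname{diag}(U_{11},\bar U)$ with the Schur complement $\bar U$. The mapping

$$(U,V)\mapsto(U_{11},U_{21},\bar V_{11},\bar V_{21},\bar U,\bar V_{22})$$

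is a local diffeomorphism, since first $U$ and then $V$ can be recovered smoothly. The pair $(U,V)$ is complementary if and only if $\bar V_{11}=0$, $\bar V_{21}=0$, and $(\bar U,\bar V_{22})$ is complementary. In that case, $\operatorname{rank}U=\operatorname{rank}U^*+\operatorname{rank}\bar U$ and $\operatorname{rank}V=\operatorname{rank}\bar V_{22}$.

We discard the free coordinates $U_{11},U_{21}$ and add $\bar V_{11},\bar V_{21}$ to the equations. Repeating the construction for $(\bar U,\bar V_{22})$, with the roles of the two matrices exchanged, leaves a pair that vanishes at the reference point. □

From now on, $c:=\Xi\circ h$. Since $\Xi$ can be completed to a local diffeomorphism, (3.3) is equivalent to Assumption 2, and

$$\mathcal T=\{w\mid\Xi'(w^*)w\in\mathcal C\}.$$

In the scalar case, $\Xi$ just deletes the components that are positive at $w^*$ and treats their partners as equations.

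Let $\mathcal G$ consist of the mappings that fix the equation components and act on the blocks by

$$(U_i,V_i)\mapsto\big(G_iU_iG_i^\top,\ s_iG_i^{-\top}V_iG_i^{-1}\big),\qquad G_i\text{ invertible},\ s_i>0.$$

They preserve complementarity and ranks.

**Lemma 3.3.** *The family $\mathcal P$ and the group $\mathcal G$ satisfy Assumption 1.*

*Proof.* Let $w,w'\in P$ satisfy $\|w'-w\|<\eta\operatorname{dist}[w,P^-]$ with $\eta\le1/2$. Then $w\notin P^-$, so all blocks of $w$ have the largest ranks allowed in $P$. If $s$ is their smallest positive eigenvalue, then $\operatorname{dist}[w,P^-]\le s$.

Consider corresponding blocks $(U,V)$ and $(U',V')$ of $w$ and $w'$. Let $\Pi_U,\Pi_V$ be the orthogonal projectors onto the ranges of $U,V$. In an orthonormal basis with $U=\operatorname{diag}(U_1,0)$ and $U_1\succeq sI$, we have

$$(1-\eta)U_1\preceq U'_{11}\preceq(1+\eta)U_1.$$

The matrix $S:=U'_{21}(U'_{11})^{-1}$ has norm at most $\eta/(1-\eta)$. The matrix

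$$R:=U_1^{-1/2}\big(U_1^{1/2}U'_{11}U_1^{1/2}\big)^{1/2}U_1^{-1/2}$$

satisfies $RU_1R=U'_{11}$. By operator monotonicity of the square root, $\sqrt{1-\eta}\,I\preceq R\preceq\sqrt{1+\eta}\,I$. Since $\operatorname{rank}U'\le\operatorname{rank}U$, the Schur complement of $U'_{11}$ in $U'$ vanishes. Hence,

$$E_U:=\begin{pmatrix}R&0\\SR&0\end{pmatrix}\quad\text{satisfies}\quad E_UUE_U^\top=U',\quad E_U=E_U\Pi_U,\quad\|E_U-\Pi_U\|=O(\eta),$$

and $E_U$ has the same range as $U'$. Construct $E_V$ in the same way. From $U'V'=0$, we get $E_V^\top E_U=0$.

Now set

$$Z:=(E_V^\top)^\dagger(\Pi_V-E_V^\top),\qquad G:=E_U+(I+Z)(I-\Pi_U).$$

The matrices $E_V^\top$ and $\Pi_V$ have the same range, so $E_V^\top(I+Z)=\Pi_V$. It follows that $G\Pi_U=E_U$ and $E_V^\top G=\Pi_V(I-\Pi_U)=\Pi_V$. Therefore,

$$GUG^\top=U'\qquad\text{and}\qquad G^\top V'G=V.$$

The nonzero singular values of $E_V$ are at least $\sqrt{1-\eta}$. Thus, $\|G-I\|=O(\eta)$ with an absolute constant, which proves the assertion. □

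**Lemma 3.4.** *Let Assumption 3 be satisfied. Then, for $x$ near $x^*$, subproblem (3.1) has a unique solution $\Phi(x)$ near $x^*$, and (2.2) holds with a step function $D$. Up to constant factors, $\|\Phi(x)-x\|$ is bounded above and below by $t(x)$, and $\|\Lambda(y)-y\|$ by $\tau(Ay)$. In the scalar case, $D$ is piecewise linear.*

*Proof.* Put $\bar B:=\Xi'(w^*)B$. By Assumption 3, the inclusion $w+\bar Bd\in\mathcal C$ has a unique solution $d=D(w)$, and $D$ has some Lipschitz constant $L_0$. By uniqueness, $D$ is positively homogeneous and vanishes on $\mathcal C$. Thus,

$$\|D(w)\|\le L_0\tau(w)\qquad\text{and}\qquad\tau(w)\le\|\bar B\|\|D(w)\|.$$

For $d=D(w)$ and $g\in\mathcal G$, we have $g(w+\bar Bd)\in\mathcal C$. This means that $d=D(gw+(g-I)\bar Bd)$. Consequently,

$$\|D(gw)-D(w)\|\le L_0^2\|\bar B\|\,\|g-I\|\,\tau(w),$$

and (2.1) follows. In the scalar case, the graph of $D$ is a finite union of polyhedral cones, so $D$ is piecewise linear.

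Next, write

$$\Xi(\tilde h(x+d,x))=c(x)+\bar Bd+e(x,d).$$

Then $e(x,0)=0$, and the derivative of $e$ with respect to $d$ tends to zero as $(x,d)\to(x^*,0)$. Subproblem (3.1) is locally equivalent to $d=D(c(x)+e(x,d))$. For $x$ near $x^*$, the right-hand side is a contraction with constant $1/2$ that maps a small fixed ball into itself. Its fixed point satisfies $\|d\|\le2L_0t(x)$, and hence $d=D(c(x))+o(t(x))$. Finally, $t(x)\le\|\bar Bd+e(x,d)\|=O(\|d\|)$. □

## 4. Analysis of the linearized method

For a matrix, convergence of its powers already implies geometric convergence. We now prove an analogue for $\Lambda$ in the scalar case. Following [2], we call $\Lambda$ *semistable* if every orbit converges to a point of $Y$ and every $\bar y\in Y$ is Lyapunov stable. The latter means that orbits starting close enough to $\bar y$ remain in any prescribed neighborhood of $\bar y$.

**Theorem 4.1.** *In the scalar case, let $D$ be a piecewise linear step function. Then $\varrho(\Lambda)<1$ if and only if $\Lambda$ is semistable. In that case,*

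$$\varrho(\Lambda)=\sup_{y\in\mathbb R^n}\ \limsup_{k\to\infty}\ \tau(A\Lambda^k(y))^{1/k}. \tag{4.1}$$

*Proof.* If $\varrho(\Lambda)<1$, all orbits converge to points of $Y$. Moreover, for some $C$ and every $\bar y\in Y$,

$$\|\Lambda^k(y)-y\|\le C\tau(Ay)\le C\|A\|\|y-\bar y\|.$$

Hence, $\Lambda$ is semistable. The inequality "$\ge$" in (4.1) follows from the definition of $\varrho(\Lambda)$.

For the converse, we first show that $D$ does not depend on large components. Let $\kappa>0$ be a lower bound for the norms of the nonzero columns of the finitely many matrices representing $D$. Set $\Gamma:=\max\{1,L/\kappa\}$.

Suppose that a component $w_i$ of a complementary pair satisfies $w_i>\Gamma\tau(w)$. Its partner then has modulus at most $\tau(w)$. So $\tau$ stays constant when only $w_i$ varies in $(\Gamma\tau(w),\infty)$. On this half-line, $D$ is piecewise affine, and its slopes are columns of the matrices above. By (2.1), applied to scalings of the $i$th component, each slope has norm at most $L\tau(w)/w_i<\kappa$. All slopes therefore vanish. Thus,

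$$D(w')=D(w)\quad\text{and}\quad\tau(w')=\tau(w) \tag{4.2}$$

whenever $w$ and $w'$ differ only in components where both exceed $\Gamma\tau(w)$.

Now let $\Lambda$ be semistable. Let $q\in(0,1]$ be such that $\tau(A\Lambda^k(y))=o(q^k)$ for every $y$. We claim that there is $\nu$ such that, for every $y$,

$$\tau(A\Lambda^k(y))\le\tfrac12q^k\tau(Ay)\quad\text{for some }k\in\{1,\dots,\nu\}. \tag{4.3}$$

Otherwise, there are $y^j$ with $\tau(Ay^j)=1$ and $\tau(A\Lambda^k(y^j))>q^k/2$ for all $k\le j$. Along a subsequence, the components of $Ay^j$ in some set $K$ tend to $+\infty$, and the others are bounded. The set $K$ contains no equation component and at most one member of each pair. Hence,

$$P:=\{w\mid w_i\ge0\text{ for }i\in K,\ w_i=0\text{ for }i\notin K\}$$

is contained in $\mathcal C$, and $\operatorname{dist}[Ay^j,P]$ is bounded. Hoffman's bound provides $\bar y^j\in Y_P$ such that, along a further subsequence, $y^j-\bar y^j$ converges to some $e^0$. In particular, $(A\bar y^j)_i\to\infty$ for $i\in K$.

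Fix one of these points $\bar y$ with $(A\bar y)_i>0$ for all $i\in K$. It belongs to the open cone

$$O:=\{y\mid(Ay)_i>\Gamma\tau(Ay)\text{ for all }i\in K\}.$$

By stability, the orbit of $\bar y+e^0/s$ stays in $O$ for some large $s$. By homogeneity, so does the orbit of $s\bar y+e^0$, which we write as $s\bar y+e^k$.

Fix $k$. For large $j$, (4.2) shows that $\bar y^j+e^0,\dots,\bar y^j+e^k$ is also part of an orbit, with the same residuals. Since $\Lambda$ is Lipschitz continuous and $y^j-(\bar y^j+e^0)\to0$, we obtain

$$\tau(A(s\bar y+e^k))=\lim_{j\to\infty}\tau(A\Lambda^k(y^j))\ge q^k/2.$$

This holds for every $k$, in contradiction to the choice of $q$. So (4.3) is true.

One step of $\Lambda$ multiplies the residual by at most $1+L\|A\|$. Repeated use of (4.3) therefore shows that $\Lambda$ converges with factor $2^{-1/\nu}q$. The choice $q=1$ gives $\varrho(\Lambda)<1$. Every $q\le1$ above the right-hand side of (4.1) is also admissible, which gives "$\le$" in (4.1). □

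A related result for convergent orbits of nonexpansive piecewise affine mappings can be found in [15]. Theorem 4.1 does not require nonexpansiveness, and it provides the uniform estimate needed in Theorem 2.3.

## 5. Local convergence of the nonlinear method

### 5.1. The linearization principle

For the methods (3.1), Lemma 3.4 shows that convergence with factor $q$ amounts to

$$\|x^{k+1}-x^k\|\le Cq^k\|x^1-x^0\|\quad\text{for all }k\text{ and all }x^0\text{ near }x^*,$$

and likewise for $\Lambda$. The set $Y$ consists of the fixed points of $\Lambda$.

**Theorem 5.1.** *Let (1.2) satisfy the Index Error Bound Condition (3.3) at $x^*$. Let $\Phi$ be given by (3.1) under Assumption 3, and let $\Lambda=\Phi'(x^*;\cdot)$.*

(a) *The method $\Phi$ converges linearly if and only if $\Lambda$ does, and $\varrho(\Phi)=\varrho(\Lambda)$.*

(b) *In the scalar case, $\Phi$ converges linearly if and only if $\Lambda$ is semistable. Then*

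$$\varrho(\Phi)=\sup_{y\in\mathbb R^n}\ \limsup_{k\to\infty}\ \|\Lambda^{k+1}(y)-\Lambda^k(y)\|^{1/k}.$$

*Proof.* Lemmas 3.2–3.4 verify the hypotheses of Theorem 2.3, which gives (a). Assertion (b) follows from (a), Lemma 3.4, and Theorem 4.1. □

Together with Proposition 3.1, this yields a statement in which no error bound has to be assumed.

**Corollary 5.2.** *Consider the game (3.5) with $C^\infty$ data. For almost all $(\pi,\zeta)$, the following holds at every KKT point $x^*$. A method (3.1) satisfying Assumption 3 converges linearly near $x^*$ if and only if $\Phi'(x^*;\cdot)$ is semistable.*

### 5.2. Necessity of the Index Error Bound Condition

We turn to the scalar system (3.4) at $z^*=(x^*,a(x^*),b(x^*))$. Let $\mathcal A$ be the set of coordinates of $(u,v)$ that vanish at $z^*$. The reduced mapping is $c(z)=(H(z),z_{\mathcal A})$.

**Theorem 5.3.** *There is a piecewise linear step function $D$, depending only on $H'(z^*)$ and $\mathcal A$, for which $\varrho(\Lambda)<1$, and for which $\Phi(z):=z+D(c(z))$ converges linearly if and only if the Index Error Bound Condition holds at $z^*$.*

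*Proof.* Put $H_*:=H'(z^*)$ and choose $\gamma>0$ with $\gamma\|H_*\|^2\le1$. Given $z$, define $\bar z$ as follows. For each $i$ with $u_i^*=v_i^*=0$, subtract $\min\{u_i,v_i\}$ from both $u_i$ and $v_i$. Set the remaining coordinates in $\mathcal A$ to zero, and keep all others. With $\chi:=-\gamma H_*^\top H(z)$ and the median $\operatorname{mid}$, let

$$\Phi(z)_i:=\bar z_i+\begin{cases}\operatorname{mid}\{-\bar z_i,\chi_i,\bar z_i\},&i\in\mathcal A,\\ \chi_i,&i\notin\mathcal A.\end{cases}$$

The step is a piecewise linear, positively homogeneous function $D$ of $c(z)$ that vanishes on $\mathcal C$.

To verify (2.1), multiply the components of the pairs by factors in $[1-\varepsilon,1+\varepsilon]$. Then $\min\{u_i,v_i\}$ changes by at most $\varepsilon|\min\{u_i,v_i\}|\le\varepsilon t(z)$. Hence, each $\bar z_i$ is multiplied by its factor, up to an error $O(\varepsilon t(z))$. The median has the sign of $\chi_i$ and the modulus $\min\{\bar z_i,|\chi_i|\}$, so it also changes by $O(\varepsilon t(z))$. Together with Lipschitz continuity, this gives (2.1).

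Call $z$ *complementary* if $\bar z=z$. Every $\Phi(z)$ is complementary. If $z$ is complementary, then $t(z)=\|H(z)\|$, and coordinates in $\mathcal A$ that vanish at $z$ also vanish at $\Phi(z)$. The same statements hold for $\Lambda$.

Let $y$ be complementary. The step $d=\Lambda(y)-y$ minimizes

$$\|H_*y\|^2+2\langle H_*y,H_*d\rangle+\|d\|^2/\gamma \tag{5.1}$$

over the box $\{d\mid|d_i|\le y_i,\ i\in\mathcal A\}$, and (5.1) is an upper bound for $\|H_*(y+d)\|^2$. The equation $H_*(y+d)=0$ has the solution $-y$ in this box. By Hoffman's bound, it also has a solution $\bar d$ in the box with $\|\bar d\|\le\kappa\|H_*y\|$, where $\kappa>0$ does not depend on $y$. Inserting $\vartheta\bar d$ with $\vartheta:=\min\{1,\gamma/\kappa^2\}$ into (5.1) gives

$$\|H_*\Lambda(y)\|^2\le(1-\vartheta)\|H_*y\|^2.$$

Hence, $\varrho(\Lambda)<1$. If the Index Error Bound Condition holds, Theorem 2.3 yields $\varrho(\Phi)<1$.

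Conversely, let $\varrho(\Phi)<1$. Each $P\in\mathcal P$ has the form $\{0\}\times P_0$, where $P_0$ is a face of the orthant in the coordinates $\mathcal A$. Given $z$ near $z^*$, project $z_{\mathcal A}$ onto $P_0$ and call the resulting point $z^0$. Then

$$\|z^0-z\|+t(z^0)=O(\operatorname{dist}[c(z),P]).$$

All iterates starting from $z^0$ satisfy $z^k_{\mathcal A}\in P_0$. Their limit thus belongs to $c^{-1}(P)$. By (2.4), its distance from $z^0$ is $O(t(z^0))$. This proves Assumption 2. □

The next example shows what can happen if (3.3) is required only for the smooth pieces, that is, for $\alpha_i+\beta_i=1$.

**Example 5.4.** Consider the variables $(u_1,u_2,v_1,v_2,s)$ and the system

$$u_1-3v_1-u_2-v_2+s^2=0,\quad u\ge0,\quad v\ge0,\quad u^\top v=0$$

at the origin. On each of the four pieces, the system is linear and solvable in $(u,v)$ for every fixed $s$. By Hoffman's bound, every piece has an error bound. However, (3.3) fails for the set $u=v=0$, where the residual is $s^2$ and the distance is $|s|$.

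Define a method by requiring that $(u^+,v^+)$ is complementary and

$$u_1^+-v_1^+=2v_1+u_2+v_2-s^2,\qquad u_2^+-v_2^+=u_2-v_2,\qquad s^+=s.$$

After two trivial equations are appended to the system, this method has the form (3.1), and Assumption 3 holds.

The linearized method is obtained by deleting $s^2$. After its first step, $u$ and $v$ are nonnegative, and $(u_2,v_2,s)$ remains fixed. The second step gives $v_1=0$, and the third gives $u_1=u_2+v_2$, which is a solution. So $\varrho(\Lambda)=0$. In contrast, for $u_2=v_2=0$ and any $s\ne0$, the nonlinear method alternates between $(u_1,v_1)=(s^2,0)$ and $(u_1,v_1)=(0,s^2)$.

### 5.3. The projection method

We finally evaluate the principle for $\Phi(x)=\Pi(x-\gamma f(x))$, applied to

$$x\succeq0,\quad f(x)\succeq0,\quad\langle x,f(x)\rangle=0$$

with a continuously differentiable $f:\mathbb S\to\mathbb S$. Put $M:=f'(x^*)$. Let $\mathcal K$ be the critical cone, that is, the set of tangent directions to the semidefinite cone at $x^*$ that are orthogonal to $f(x^*)$. Define

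$$\sigma(y):=\langle f(x^*),\,y\,(x^*)^\dagger y\rangle\ \text{ for }y\in\mathcal K,\qquad\sigma(y):=+\infty\ \text{ otherwise}.$$

This function is closed, convex, and positively homogeneous of degree two. The known formula for the directional derivative of $\Pi$, see [3, 23], gives

$$\Lambda(y)=\underset{e}{\operatorname{argmin}}\Big\{\langle My,e-y\rangle+\frac1{2\gamma}\|e-y\|^2+\sigma(e)\Big\}. \tag{5.2}$$

In the scalar case, $\sigma$ vanishes on $\mathcal K$. For $\bar y\in Y$, let $\mathcal K(\bar y)$ then denote the tangent cone to $\mathcal K$ at $\bar y$, intersected with $(M\bar y)^\perp$. As in [21], a number $\mu$ is an *eigenvalue of $M$ on* $\mathcal K(\bar y)$ if there is a nonzero $e\in\mathcal K(\bar y)$ such that $Me-\mu e$ belongs to the dual cone and is orthogonal to $e$. Each such $\mu$ is an eigenvalue of a principal submatrix of $M$, so there are finitely many.

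**Theorem 5.5.** *Let the Index Error Bound Condition hold at $x^*$, let $M$ be symmetric, and let $\gamma>0$ satisfy $\gamma\|M\|\le1$.*

(a) *The projection method converges linearly near $x^*$ if and only if*

$$\langle y,My\rangle+2\sigma(y)\ge0\quad\text{for all }y\in\mathcal K. \tag{5.3}$$

(b) *In the scalar case, (5.3) implies $\varrho(\Phi)=1-\gamma\mu_+$, where $\mu_+$ is the smallest positive eigenvalue of $M$ on the cones $\mathcal K(\bar y)$, $\bar y\in Y$. If there is no such eigenvalue, then $\varrho(\Phi)=0$.*

*Proof.* By Theorem 5.1, it suffices to study $\Lambda$. Let $\mathcal E(y):=\frac12\langle y,My\rangle+\sigma(y)$. At a fixed point $\bar y$, minimizing (5.2) along the ray through $\bar y$ shows that $\mathcal E(\bar y)=0$.

Let $y^+:=\Lambda(y)$. Since $\gamma\|M\|\le1$, the value $\mathcal E(y^+)-\frac12\langle y,My\rangle$ is at most the minimum in (5.2). Comparing with $e=y$ and using strong convexity, and then comparing with a nearest point of $Y$, we get

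$$\mathcal E(y^+)\le\mathcal E(y)-\frac1{2\gamma}\|y^+-y\|^2\qquad\text{and}\qquad\mathcal E(y^+)\le\frac1\gamma\operatorname{dist}[y,Y]^2. \tag{5.4}$$

If (5.3) fails, start at a point with $\mathcal E(y^0)<0$. By (5.4) and lower semicontinuity, its orbit cannot converge to a point of $Y$.

If (5.3) holds, we use the argument of Luo and Tseng [17]. Lemmas 2.1 and 3.4 give $\operatorname{dist}[y,Y]\le\kappa\|y^+-y\|$ for some $\kappa$ and all $y$. Along any orbit, (5.4) implies $\mathcal E(y^1)\le\kappa^2\|y^1-y^0\|^2/\gamma$ and

$$0\le\mathcal E(y^{k+1})\le2\kappa^2\big(\mathcal E(y^k)-\mathcal E(y^{k+1})\big)\quad\text{for }k\ge1.$$

Since $\|y^{k+1}-y^k\|^2\le2\gamma\mathcal E(y^k)$, we obtain $\varrho(\Lambda)<1$. This proves (a).

For (b), let $Q:=I-\gamma M\succeq0$, and let $\Pi_{\bar y}$ be the projection onto $\mathcal K(\bar y)$. The cone $\mathcal K$ is a product of copies of $\mathbb R$, $\mathbb R_+$, and $\{0\}$. A componentwise inspection shows that, for small $e$,

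$$\Lambda(\bar y+e)=\bar y+\Pi_{\bar y}(Qe).$$

An eigenvector $e$ for an eigenvalue $\mu>0$ satisfies $\Pi_{\bar y}(Qe)=(1-\gamma\mu)e$, because $\gamma\mu\le1$. A small multiple of it yields an orbit with factor $1-\gamma\mu$. Thus, $\varrho(\Lambda)\ge1-\gamma\mu_+$.

Conversely, consider an orbit that does not terminate, and let $\bar y$ be its limit. For large $k$, the errors $e^k:=y^k-\bar y$ lie in $\mathcal K(\bar y)$ and satisfy $e^{k+1}=\Pi_{\bar y}(Qe^k)$. This is a generalized power iteration, cf. [11]. With $n_k:=\|e^k\|^2$ and $m_k:=\langle e^k,Qe^k\rangle$, the properties of projections onto cones give

$$m_k\le\langle e^k,e^{k+1}\rangle\le\sqrt{n_kn_{k+1}},\qquad n_{k+1}=\langle e^{k+1},Qe^k\rangle\le\sqrt{m_km_{k+1}}.$$

Hence, the sequence $n_k,m_k,n_{k+1},m_{k+1},\dots$ is positive, and its successive ratios increase to a limit $q>0$. It follows that $\|e^{k+1}\|/\|e^k\|\to q$, and $q<1$ by (a).

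Since $m_k/\sqrt{n_kn_{k+1}}\to1$, the angle between $e^k$ and $e^{k+1}$ tends to zero. Every accumulation point $e$ of $e^k/\|e^k\|$ therefore satisfies $\Pi_{\bar y}(Qe)=qe$. So $(1-q)/\gamma$ is a positive eigenvalue of $M$ on $\mathcal K(\bar y)$, and $q\le1-\gamma\mu_+$. If there is no positive eigenvalue, all orbits must terminate. In both cases, (b) follows from Theorem 5.1(b). □

Only the Jacobian at $x^*$ has to be symmetric here. The mapping $f$ need not be a gradient, and $M$ may be indefinite.

## 6. Final remarks

Under the Index Error Bound Condition, the local analysis of the methods considered here reduces to one positively homogeneous iteration, without any loss in the convergence factor. In the scalar case, Theorems 2.3 and 5.3 show that this condition characterizes the systems (3.4) for which the reduction is valid for all step functions.

The necessity concerns the whole class of methods. An individual method may converge under a weaker error bound, as in [16, 17]. The framework requires steps of the order of the residual that are described by a continuous step function. It therefore does not contain the large-step Levenberg–Marquardt method of [9] or methods that select a generalized Jacobian discontinuously. For matrix blocks, we have proved the equality of the convergence factors, but neither the semistability criterion nor the necessity result. A qualitative test for linear convergence in that case remains to be found.
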